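# Polylogarithmically many Newton systems solve convex bound constrained quadratic programs under Cauchy perturbations of known law

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex quadratic programs with $n$ bounded variables are considered. The Hessian is an arbitrary, possibly singular, positive semidefinite matrix. The problem is scaled so that the Hessian has norm at most $1/2$ and the box has half-width $1$. The linear term and the centre of the box, whose nominal values have size polynomial in $n$, are perturbed by independent Cauchy variables of scale $\sigma\le1$.

We prove that an algorithm which knows the nominal values finds an exact solution with an expected number of linear systems polynomial in $1/\sigma$ and $\log n$. Without the nominal values, the bound is multiplied by $n^{1/4}$. The corresponding factor in the standard bound for interior point methods is $n^{1/2}$. For a fixed box and a Gaussian perturbation of the linear term with fixed variance, the two bounds become $n^{o(1)}$ and $n^{1/4+o(1)}$, with any fixed probability less than one. Only linear algebra operations are counted, and arithmetic is exact.

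The method follows the minimizers of a smoothed exact penalty function. The smoothing is chosen so that it does not change the probability law of the penalty gradient at any point.

## 1. Introduction

This paper deals with the problem

$$
\begin{array}{ll}\min & \frac12x^THx+q^Tx\\ \text{s.t.} & c_i-1\le x_i\le c_i+1,\quad i=1,\dots,n,\end{array}\tag{1}
$$

where $n\ge3$ and $H$ is symmetric with $0\preceq H\preceq\frac12I$.

**Remark 1.** *Any convex quadratic program with finite bounds $l<u$ takes this form after scaling the variables and the objective. The size of a perturbation is always measured after this scaling. We assume nothing about the rank, the sparsity or the conditioning of $H$.*

Di Pillo, Liuzzi and Lucidi [4] approach large-scale problems by combining a differentiable exact penalty for the bounds with a Newton direction on an estimated active set (see also [6, 8]). Each iteration requires one reduced linear system. Their superlinear convergence result applies once the estimate is reliable, and the neighborhood where this happens may shrink as $n$ grows.

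This leaves open how the total number of linear systems depends on $n$, even for Problem (1). Active set Newton methods show almost constant iteration counts on some test families [17] and growing counts on others [16]. We study the question when $H$ is arbitrary and the vectors $q,c$ are random.

**Definition 1 (Linear operation).** *A linear operation is a product by $H$, or the solution of a linear system whose matrix is a principal submatrix of $H$ plus a diagonal matrix. If that matrix is singular, the operation reports it.*

Our algorithms also perform $O(n)$ arithmetic operations and evaluations of scalar functions per linear operation. Some of these functions are defined by one-dimensional integrals and scalar equations. We regard them as exactly available and do not count them.

**Assumption 1.** *The matrix $H$ is deterministic. The pairs $(q_i,c_i)$ are independent and have positive densities $w_i\in C^3(\mathbb R^2)$. There is $\Lambda\ge2$ such that*

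$$
|\partial^\alpha w_i(\omega')|\le\Lambda\,w_i(\omega)\qquad\text{whenever } 0\le|\alpha|\le3,\ \ \|\omega-\omega'\|_\infty\le10 .
$$

If arbitrary nominal values of $q_i$ and $c_i$ are perturbed by independent Cauchy variables of scale $\sigma\le1$, the assumption holds with $\Lambda=O(\sigma^{-7})$.

Such noise does not make the problem well conditioned. For example, let $H$ be diagonal, with half of its diagonal entries equal to $1/2$ and half equal to $1/n$, and take standard Cauchy data. With probability bounded away from zero, the Hessian restricted to the free variables has condition number $n/2$.

Under Assumption 1 we obtain the following bounds on the expected number of linear operations needed to solve Problem (1) exactly (Theorem 5.1). We omit here a factor logarithmic in the size of the data.

- If the densities are known, the bound is $(\Lambda\log n)^{O(1)}$.
- If only $\Lambda$ is known, the bound is $n^{1/4}(\Lambda\log n)^{O(1)}$.

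The second is a smoothed bound in the sense of Spielman and Teng [18]. The first gives the algorithm more information than is customary in smoothed analysis. Gaussian perturbations of the linear term alone are treated in Corollary 5.2.

Interior point methods for convex quadratic programs need $O(\sqrt n)$ linear systems to halve the duality gap [14]. For linear programs, $n$ can be replaced by the rank, up to logarithms [11]. The smoothed analysis of [5] controls the number of halvings, but retains the square root; see [2] for recent work on smoothed complexity in continuous optimization. Mizuno, Todd and Ye [13] anticipated factors $n^{1/4}$ and $\log n$ by a heuristic argument, which treats the scaled constraint subspace as random at each iteration. To our knowledge, no bound of either order has been proved for an arbitrary Hessian with randomness only in the vector data.

The factor $\sqrt n$ arises because a Newton system can concentrate many small forces on one variable. We design the smoothing so that, given the current point, each force has mean zero with respect to its own marginal weight. A determinant identity then permits an integration by parts, which shows that every variable moves slowly in its own scale.

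Several ingredients are borrowed. Differentiable exact penalties for bound constrained quadratic programs go back to [7, 12], and our basic smoothing is that of Chen and Harker [1], also associated with Kanzow and Smale. Formula (9) is a case of determinantal averaging [3]. Moment bounds by Stein kernels appear in [10], and the quadratic extension of a barrier outside a box is used in [9]. Our contribution is the law-preserving smoothing and its use in Proposition 3.2.

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\mathbf E$ for expectation. Scalar functions act on vectors componentwise. The subscripts $s,z,y,\tau,v$ denote partial derivatives. The letter $C$ denotes absolute constants, which may change from line to line.

Section 2 introduces the penalty function and two smoothings. Section 3 bounds the speed of the resulting path, and Section 4 relates this speed to Newton steps. Section 5 contains the algorithm and the main theorem. The scalar estimates are proved in Appendix A.

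## 2. An exact penalty function and its smoothing

### 2.1. The function $P(z)$

Let

$$
A=(I-H)^{-1}H,\qquad \kappa=q+c,\qquad N(s)=\max\{s-1,0\}-\max\{-s-1,0\}.
$$

Then $0\preceq A\preceq I$, and $s-N(s)$ is the projection of $s$ on $[-1,1]$. The function

$$
P(z)=\tfrac12z^TAz+q^Tz+\tfrac12\|N(z-\kappa)\|^2
$$

is convex and continuously differentiable, with $\nabla P(z)=Az+q+N(z-\kappa)$.

**Proposition 2.1.** *If $\nabla P(z)=0$, then $x=z-q-N(z-\kappa)$ solves Problem (1).*

*Proof.* Put $s=z-\kappa$. Then $x=c+s-N(s)$ is feasible, and $N(s)$ is normal to the box at $x$. Moreover $(I-H)\nabla P(z)=Hx+q+N(s)$, so the KKT conditions hold. □

A product by $A$ takes $O(1)$ linear operations. So does a system $(A+D)d=h$ with $D$ diagonal and $0\preceq D\preceq I$. Indeed, it is equivalent to

$$
H(I-D)d+Dd=(I-H)h .
$$

The vector $(I-D)d$ is supported on $\mathcal M=\{i:D_i<1\}$, where it solves a system with matrix $H_{\mathcal M,\mathcal M}+\mathrm{diag}\{D_i/(1-D_i)\}$. The other components of $d$ follow by substitution.

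### 2.2. Two smoothings

We now fix one coordinate and omit its index. The smoothing parameter is

$$
\nu=e^{-\tau}.
$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac32,\frac32]$ and vanishes outside $(-2,2)$. Define

$$
\phi(t)=\tfrac12\big(t+\sqrt{t^2+4\nu}\big),\qquad M(s,\tau)=\phi(s-1)-\phi(-s-1),\qquad e=\chi\,(M-N).
$$

The *plain smoothing* of $N$ is $r=N+e$.

The second smoothing uses the density $w$. Given $z,y\in\mathbb R$, the data for which $z-\kappa=s$ and $y-q=\eta$ have density

$$
W(s,\eta)=w(y-\eta,\ z-y-s+\eta).
$$

Put $W_0(s)=W(s,N(s))$, and fix a smooth function $\zeta\ge0$, $\zeta\not\equiv0$, supported in $[1,2]$. Let

$$
\bar s(z,y)=\frac{\int_{-1}^1sW_0\,ds}{\int_{-1}^1W_0\,ds},\qquad
\theta(s,z,y)=\chi(s)(s-\bar s)-\zeta(s)\,\frac{\int\chi(t)(t-\bar s)W_0(t)\,dt}{\int\zeta(t) W_0(t)\,dt}.
$$

Note that $\int\theta W_0\,ds=0$. The *unbiased smoothing* is

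$$
r(s,z,y,\tau)=N(s)+e(s,\tau)+B\tau\nu\,\theta(s,z,y)+\chi(s)\,v(z,y,\tau).\tag{2}
$$

Here $B$ is a constant fixed in Appendix A, and $v\in[-\sqrt\nu,\sqrt\nu]$ is determined by

$$
\int_{-2}^2\int_{N(s)}^{r(s,z,y,\tau)}W(s,\eta)\,d\eta\,ds=0.\tag{3}
$$

For either smoothing, let $R(z,\tau)$ be the solution $y$ of

$$
y=q+r(z-\kappa,z,y,\tau).\tag{4}
$$

The function $R$ replaces $q+N(z-\kappa)$ in the gradient of $P$. Condition (3) says that these two random variables have the same distribution function, for each fixed $z$. The term containing $\theta$ keeps $R$ increasing in $z$ in spite of the correction $v$.

### 2.3. Properties of the smoothings

Introduce the following functions of $(s,z,y,\tau)$:

$$
D=\frac{r_s+r_z}{1-r_y},\qquad b=\frac{r_\tau}{1-r_y}.
$$

By (4), $R_z=D$ and $R_\tau=b$ when $s=z-\kappa$ and $y=R(z,\tau)$.

**Proposition 2.2.** *Under Assumption 1 there are absolute constants $C_0,C_1$ with the following property. Let $T\ge T_0:=\lceil C_0\log\Lambda\rceil$ be an integer, let $\tau\in[T,T+1]$, and put $K=\Lambda^{C_1}T$. Then $100\le K\le\nu^{-1/8}$, and both smoothings are well defined and of class $C^2$. They satisfy:*

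(i) *$r=N$ for $|s|\ge2$, $\ |r-N|\le4\sqrt\nu$, and $|r_y|\le1/100$;*

(ii) *$\nu/4\le D\le1.1$, with $D\ge1/4$ for $|s|\ge1$;*

(iii) *$|D-N'(s)|\le K\nu/\varepsilon^2$ if $0<\varepsilon\le1$ and $\big||s|-1\big|\ge\varepsilon$;*

(iv) *$|D_s|\le KD^{3/2}\nu^{-1/2}$, $\ |b_s|\le KD$, $\ |b|\le1$, and $\int|b|\,ds\le K\nu$;*

(v) *$|R_{zz}|\le KR_z^{3/2}\nu^{-1/2}$ and $|R_{z\tau}|\le KR_z$.*

*Proof.* See Appendix A. □

From now on Assumption 1 is in force, and $T,\tau,K$ are as in this proposition.

## 3. The direction of the path

Let

$$
g(z,\tau)=Az+R(z,\tau),
$$

where $R$ has components $R_i(z_i,\tau)$. The map $g(\cdot,\tau)$ is $3$-Lipschitz and is the gradient of a $\nu/4$-strongly convex function. It therefore has a unique zero $z(\tau)$, and

$$
\dot z(\tau)=-Gb,\qquad G=(A+D)^{-1},\qquad D=\mathrm{diag}\{D_i\}.\tag{5}
$$

The natural scale of the $i$-th variable, and its speed in that scale, are

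$$
\rho_i(t,\tau)=\Big(\frac{\nu}{\partial_zR_i(t,\tau)}\Big)^{1/2},\qquad u_i(\tau)=\frac{\dot z_i(\tau)}{\rho_i(z_i(\tau),\tau)} .
$$

Our aim is to bound $\|u(\tau)\|_\infty$. Throughout this section $\tau$ is fixed.

### 3.1. The law of a point of the path

Write $z=z(\tau)$, $s=z-\kappa$ and $y=-Az$. For fixed $z$, the quantities $r_i,D_i,b_i$ are functions of $s_i$ alone. Put

$$
\omega_i(s_i)=W_i(s_i,r_i)\,(1-\partial_yr_i),\qquad \pi_i=\frac{\omega_i}{\int\omega_i},\qquad \bar D_i=\int D_i\pi_i,\qquad\bar b_i=\int b_i\pi_i .
$$

We write $\mathbf E_z$ for expectation conditional on $z$.

**Proposition 3.1.** *For almost every $z$, the conditional density of $s$ is*

$$
\frac{\det(A+D(s))}{\det(A+\bar D)}\prod_{i=1}^n\pi_i(s_i).\tag{6}
$$

*Moreover,*

$$
\pi_i(t)\le2\Lambda\,\pi_i(t')\quad\text{and}\quad\pi_i(t)\le\Lambda\qquad\text{for }t,t'\in[-2,2],\tag{7}
$$

$$
\bar D_i\ge\frac1{10\Lambda},\qquad|\bar b_i|\le\Lambda K\nu,\tag{8}
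$$

$$
\mathbf E_z\,G=(A+\bar D)^{-1}\preceq10\Lambda I.\tag{9}
$$

*The conditional density of $s_i$ is at most $11\Lambda^2$ on $[-2,2]$. For the unbiased smoothing, $\bar b=0$.*

*Proof.* The data are recovered from $(z,s)$ by

$$
\kappa=z-s,\qquad q=-Az-r(s,z,-Az,\tau).
$$

This map is a $C^1$ bijection of $\mathbb R^{2n}$, because $z(\tau)$ exists and is unique for all data. At fixed $\kappa$,

$$
\frac{\partial q}{\partial z}=-\mathrm{diag}\{1-\partial_yr_i\}\,(A+D).
$$

Hence $(z,s)$ has density $\det(A+D)\prod_i\omega_i(s_i)$. Since $\det(A+D)\ge(\nu/4)^n$, every $\omega_i$ is integrable for almost every $z$.

The determinant and the cofactors of $A+D$ are affine in each $D_i$. Integrating them against $\prod_i\pi_i$ therefore replaces $D$ by $\bar D$. This proves (6) and the equality in (9).

The first inequality in (7) follows from Assumption 1 and Proposition 2.2(i). Integrating it in $t'$ gives the second. It also shows that $\pi_i$ gives mass at least $1/(1+2\Lambda)$ to $\{|s_i|\ge1\}$. Now (8) follows from points (ii) and (iv) of Proposition 2.2, since $b_i$ vanishes outside $[-2,2]$. The inequality in (9) follows from (8).

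Integrating (6) over the other variables gives the marginal density

$$
\pi_i(s_i)\,\frac{\lambda_i+D_i(s_i)}{\lambda_i+\bar D_i},
$$

where $\lambda_i\ge0$ is a Schur complement of the positive semidefinite matrix obtained from $A+\bar D$ by setting $\bar D_i=0$. The fraction is at most $11\Lambda$.

Finally, differentiating (3) with respect to $\tau$ gives $\int r_\tau W(s,r)\,ds=0$, which is $\int b_i\omega_i=0$. □

### 3.2. A bound on the speed

**Proposition 3.2.** *For the unbiased smoothing,*

$$
\mathbf E\|u(\tau)\|_\infty^2\le C(\Lambda K^2\log n)^2 .
$$

*For the plain smoothing the same bound holds with the additional term $20\Lambda^3K^2\nu n$.*

*Proof.* Condition on $z$. By (5), $u=-a-\tilde a$, where

$$
\xi=G(b-\bar b),\qquad a=(D/\nu)^{1/2}\xi,\qquad \tilde a=(D/\nu)^{1/2}G\bar b .
$$

For the unbiased smoothing $\tilde a=0$. In general $GDG\preceq G$, so (8) and (9) give

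$$
\mathbf E_z\|\tilde a\|^2\le\nu^{-1}\,\bar b^T(\mathbf E_zG)\,\bar b\le10\Lambda^3K^2\nu n.\tag{10}
$$

To estimate $a$, define

$$
k_i(t)=\frac1{\pi_i(t)}\int_t^\infty(b_i-\bar b_i)\,\pi_i .
$$

The product $k_i\pi_i$ tends to zero at $\pm\infty$ and is bounded in absolute value by $2\int|b_i|\pi_i$. By (7) and Proposition 2.2(iv),

$$
|k_i(t)|\le4\Lambda K\nu\qquad\text{for }|t|\le2.\tag{11}
$$

The cofactor $\det(A+D)\,G_{ji}$ does not involve row $i$ of $A+D$, so it does not depend on $s_i$. We may therefore integrate by parts in $s_i$ in the $i$-th term of $\xi_j=\sum_iG_{ji}(b_i-\bar b_i)$. For every $C^1$ function $F(s)$ that is bounded together with its gradient, (6) gives

$$
\mathbf E_z[\xi_jF]=\sum_i\mathbf E_z\Big[G_{ji}\,k_i\,\frac{\partial F}{\partial s_i}\Big].\tag{12}
$$

Let $p\ge1$ be an integer and take $F=(D_j/\nu)^p\xi_j^{2p-1}$. With primes denoting derivatives in $s_i$,

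$$
\frac{\partial\xi_j}{\partial s_i}=G_{ji}\,(b_i'-D_i'\xi_i).
$$

In terms of $S=D^{1/2}GD^{1/2}$, identity (12) becomes

$$
\mathbf E_z\,a_j^{2p}=(2p-1)\sum_i\mathbf E_z\Big[S_{ji}^2\,\frac{k_i}{\nu}\,\frac{b_i'-D_i'\xi_i}{D_i}\,a_j^{2p-2}\Big]
+p\,\mathbf E_z\Big[S_{jj}\,\frac{k_j}{\nu}\,\frac{\sqrt\nu\,D_j'}{D_j^{3/2}}\,a_j^{2p-1}\Big].
$$

The derivatives $b_i'$ and $D_i'$ vanish for $|s_i|\ge2$, so (11) applies to every nonzero term. With $\beta=4\Lambda K^2$, Proposition 2.2(iv) yields

$$
\mathbf E_z\,a_j^{2p}\le2p\beta\sum_i\mathbf E_z\big[S_{ji}^2(1+|a_i|)\,a_j^{2p-2}\big]+p\beta\,\mathbf E_z|a_j|^{2p-1}.\tag{13}
$$

Here we used $0\preceq S\preceq I$, which also implies that the matrix $(S_{ji}^2)$ has row and column sums at most one. Young's inequality then gives

$$
\sum_{i,j}S_{ji}^2\,|a_i|\,a_j^{2p-2}\le\sum_j|a_j|^{2p-1}.
$$

Let $m=\big(n^{-1}\sum_j\mathbf E_z\,a_j^{2p}\big)^{1/(2p)}$, which is finite. Averaging (13) over $j$ and using Jensen's inequality, we obtain

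$$
m^{2p}\le2p\beta\,m^{2p-2}+3p\beta\,m^{2p-1}.
$$

Thus $m\le5p\beta$. For $p=\lceil\log n\rceil$ it follows that

$$
\mathbf E_z\|a\|_\infty^2\le n^{1/p}m^2\le C(\beta\log n)^2 .
$$

Together with (10), this proves the proposition. □

## 4. Connections between the path and Newton steps

We call a point $z$ *accurate at $\tau$* if $\|g(z,\tau)\|\le\nu^3$. By strong convexity, such a point satisfies $\|z-z(\tau)\|\le4\nu^2$.

### 4.1. Following the path

The next procedure receives a point that is accurate at $\tau$ and returns one that is accurate at $\tau'$, where $T\le\tau<\tau'\le T+1$.

> **Procedure ADVANCE$(z,\tau,\tau')$**
>
> **Step 1.** For each $i$, set $\hat D_i=\min\{1,\partial_zR_i(z_i,\tau')\}$ and
> $$J_i=\{t:\ |t-z_i|\le\rho_i(z_i,\tau')/(10K)\}.$$
> Let $\hat R_i$ be the continuous function that equals $R_i(\cdot,\tau')$ on $J_i$ and has slope $\hat D_i$ outside $J_i$.
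>
> **Step 2.** Starting from $z'=z$, repeat $\lceil4T+\log n\rceil$ times
> $$z'\leftarrow z'-(A+\hat D)^{-1}\big(Az'+\hat R(z')\big).$$
>
> **Step 3.** If $z'$ is accurate at $\tau'$, return $z'$. Otherwise put $\tau''=(\tau+\tau')/2$, compute $z''=\mathrm{ADVANCE}(z,\tau,\tau'')$, and return $\mathrm{ADVANCE}(z'',\tau'',\tau')$.

**Proposition 4.1.** *Let $z$ be accurate at $T$, and let $\ell_T=\int_T^{T+1}(1+\|u(\tau)\|_\infty)\,d\tau$. Then $\mathrm{ADVANCE}(z,T,T+1)$ terminates after at most $C(T+\log n)^2K\ell_T$ linear operations.*

*Proof.* We first show that a call makes no recursion if

$$
K\int_\tau^{\tau'}(1+\|u\|_\infty)\le\frac1{100}.\tag{14}
$$

By points (ii) and (v) of Proposition 2.2,

$$
\tfrac12\sqrt\nu\le\rho_i\le2,\qquad|\partial_z\rho_i|\le K/2,\qquad|\partial_\tau\log\rho_i|\le K.\tag{15}
$$

Let $\bar\rho_i=\rho_i(z_i(\tau),\tau)$. Along the path, the derivative of $\log\rho_i$ is at most $K(1+|u_i|)$ in absolute value. Hence (14) implies

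$$
|z_i(\tau')-z_i(\tau)|\le0.02\,\bar\rho_i/K .
$$

Accuracy gives $|z_i-z_i(\tau)|\le4\nu^2\le0.01\,\bar\rho_i/K$, and (15) then gives $\rho_i(z_i,\tau')\ge0.9\,\bar\rho_i$. Therefore $z_i(\tau')\in J_i$ for every $i$. In particular, $z(\tau')$ is a zero of $z'\mapsto Az'+\hat R(z')$.

On $J_i$, the function $\rho_i(\cdot,\tau')$ differs from its value at $z_i$ by at most five per cent. Since $D_i\le1.1$, every difference quotient of $\hat R_i$ lies between $\frac34\hat D_i$ and $\frac54\hat D_i$. Each iteration of Step 2 thus reduces the distance to $z(\tau')$ by a factor of at least $4$, in the norm defined by $A+\hat D$.

The initial distance in this norm is at most $\sqrt n$, and $A+\hat D\succeq\frac14e^{-\tau'}I$. After $j$ iterations,

$$
\|g(z',\tau')\|\le6\sqrt n\,e^{\tau'/2}\,4^{-j}.
$$

For $j=\lceil4T+\log n\rceil$ this is at most $e^{-3\tau'}$, as claimed.

The calls at a given depth of the recursion have intervals with disjoint interiors. At most $100K\ell_T$ of them can violate (14). Moreover, (5) and (15) give $\|u\|_\infty\le8\sqrt n\,\nu^{-3/2}$, so all calls beyond depth $C(T+\log n)$ satisfy (14). There are therefore at most $C(T+\log n)K\ell_T$ calls, and each uses $O(T+\log n)$ linear operations. □

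### 4.2. Identification of the active set

The algorithm stops by means of an ordinary active set Newton step on $P$.

> **Procedure TEST$(z)$**
>
> Set $D^0_i=1$ if $|z_i-\kappa_i|>1$, and $D_i^0=0$ otherwise. If $A+D^0$ is nonsingular, compute
> $$z^+=z-(A+D^0)^{-1}\nabla P(z).$$
> The test succeeds if $z^+$ is defined and $\nabla P(z^+)=0$.

**Proposition 4.2.** *Let $\nu=e^{-T}$ satisfy $8\sqrt n\,\nu^{1/4}<1$. With probability at least $1-54\,n\Lambda^2\nu^{1/8}$, TEST succeeds at every point that is accurate at $T$.*

*Proof.* Put $\varepsilon=\nu^{1/8}$, and evaluate $s,D,G$ at $z(T)$. By Proposition 3.1, the probability that $\big||s_i|-1\big|\le\varepsilon$ for some $i$ is at most $44n\Lambda^2\varepsilon$. By (9) and Markov's inequality, the probability that $\operatorname{tr}G>1/\varepsilon$ is at most $10n\Lambda\varepsilon$. Suppose that neither event occurs.

Then $\nabla P$ is affine on the cube $\|z-z(T)\|_\infty\le\varepsilon$, which contains all accurate points. Its Jacobian there is $A+D^0$. We have $A+D\succeq\varepsilon I$, while Proposition 2.2(iii) gives

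$$
\|D-D^0\|\le K\nu/\varepsilon^2\le\varepsilon/2 .
$$

Hence $A+D^0\succeq\frac\varepsilon2I$.

By Proposition 2.2(i), $\|\nabla P(z(T))\|\le4\sqrt{n\nu}$. The zero of the affine map is thus within distance $8\sqrt{n\nu}/\varepsilon<\varepsilon$ of $z(T)$. It lies in the cube, so it is a zero of $\nabla P$. The Newton step from any point of the cube reaches it. □

## 5. The overall algorithm

> **Exact Penalty Continuation (EPC) Algorithm**
>
> **Data.** Either the unbiased smoothing and $T_1=T_0$, or the plain smoothing and $T_1=\max\{T_0,\lceil\frac12\log n\rceil\}$.
>
> **Step 1.** Starting from $z=\kappa$, apply Nesterov's accelerated gradient method to the function with gradient $g(\cdot,T_1)$, until $z$ is accurate at $T_1$. Set $T=T_1$.
>
> **Step 2.** If $\mathrm{TEST}(z)$ succeeds, return $x=z^+-q-N(z^+-\kappa)$.
>
> **Step 3.** Set $z=\mathrm{ADVANCE}(z,T,T+1)$, increase $T$ by one, and go to Step 2.

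The plain version uses no information on the law of the data other than $\Lambda$.

**Theorem 5.1.** *Suppose that Assumption 1 holds for Problem (1), and let*

$$
L=1+\mathbf E\log(1+\|q+Hc\|).
$$

*With probability one, Algorithm EPC terminates and returns an exact solution. For an absolute constant $C$, the expected number of linear operations is at most*

(i) *$(\Lambda\log n)^C\,L$ with the unbiased smoothing, which uses the densities $w_i$;*

(ii) *$n^{1/4}(\Lambda\log n)^C\,L$ with the plain smoothing, which uses only $\Lambda$.*

*Proof.* Any returned point is a solution, by Proposition 2.1. Put $\vartheta=1$ in case (i) and $\vartheta=n^{1/4}$ in case (ii).

On a smooth strongly convex function with condition number $Q$, the accelerated method reduces the norm of the gradient by a factor $\epsilon$ in $O(\sqrt Q\log(Q/\epsilon))$ iterations [15, Section 2.2]. In Step 1 we have $Q\le12e^{T_1}$, so $\sqrt Q\le\vartheta\Lambda^C$. Since

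$$
A\kappa+q=(I-H)^{-1}(q+Hc),\tag{16}
$$

the initial gradient has norm at most $2\|q+Hc\|+\sqrt n$. Thus Step 1 always terminates, and its expected cost satisfies the stated bound.

Let $X_T=C(T+\log n)^2K\ell_T$. By Proposition 4.1, it bounds the cost of Step 3 at stage $T$, together with the following test. In case (ii) we have $\nu n\le\sqrt n$ for all $\tau\ge T_1$. In both cases, Proposition 3.2 and Jensen's inequality therefore give

$$
(\mathbf EX_T^2)^{1/2}\le\vartheta\,(\Lambda T\log n)^C .
$$

By Proposition 4.2, there is $T_2=O(\log(\Lambda n))$ such that, for $T\ge T_2$, Step 3 is executed at stage $T$ with probability at most $e^{-T/16}$. This proves termination with probability one. By the Cauchy–Schwarz inequality, the expected cost of all stages is at most

$$
\vartheta\sum_{T_1\le T<T_2}(\Lambda T\log n)^C+\vartheta\sum_{T\ge T_2}(\Lambda T\log n)^Ce^{-T/32}.
$$

After enlarging $C$, this is at most $\vartheta(\Lambda\log n)^C$. □

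For Cauchy perturbations of scale $\sigma\le1$ and nominal data of size polynomial in $n$, we have $\Lambda=O(\sigma^{-7})$ and $L=O(\log n)$. Bound (i) is then polynomial in $1/\sigma$ and $\log n$.

A random displacement of the box is equivalent to a perturbation of the linear term. This allows us to treat a deterministic box.

**Corollary 5.2.** *Consider Problem (1) with box $[-1,1]^n$ and linear term $q^0=\bar q+\sigma\gamma$. Here $H$ and $\bar q$ are deterministic, $\gamma$ is a standard Gaussian vector, and $0<\sigma\le1$. Let $0<\delta<1$ and, for a suitable absolute constant $C$, put*

$$
\mathcal B=\delta^{-1}\exp\!\Big(\frac C\sigma\sqrt{\log(4n/\delta)}\Big)\log(2+\|\bar q\|).
$$

*With probability at least $1-\delta$, an exact solution is obtained*

(i) *with $\mathcal B$ linear operations and one draw of an auxiliary Gaussian vector whose covariance depends on $H$, if $\bar q$ and $\sigma$ are known;*

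(ii) *with $n^{1/4}\mathcal B$ linear operations by a deterministic algorithm, if only $\sigma$ is known.*

*For fixed $\sigma$ and $\delta$, and $\|\bar q\|$ polynomial in $n$, we have $\mathcal B=n^{o(1)}$.*

*Proof.* We can write $\sigma\gamma=d+Hc+h$, where $d,c,h$ are independent centred Gaussian vectors with covariances

$$
\tfrac12\sigma^2I,\qquad\tfrac12\sigma^2I,\qquad\tfrac12\sigma^2(I-H^2).
$$

Translating the variables by $c$ gives Problem (1) with centre $c$ and linear term $q=q^0-Hc=\bar q+h+d$. Given $h$, the pairs $(q_i,c_i)$ are independent.

We next modify the tails. Let $t_0=\sqrt{2\log(4n/\delta)}$. Choose an even function $\psi$ with $\psi(0)=0$, such that $\psi''$ is a smooth cutoff with values in $[0,1]$, equal to $1$ on $[-t_0,t_0]$ and to $0$ outside $[-t_0-1,t_0+1]$, and $|\psi'''|\le C$. Replace the law of each component of $d$ and $c$ by the density proportional to $\exp(-\psi(\sqrt2\,t/\sigma))$.

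This changes the joint law by at most $2ne^{-t_0^2/2}=\delta/2$ in total variation. Since $|\psi'|\le t_0+1$, the modified law satisfies Assumption 1, conditionally on $h$, with $\log\Lambda=O(t_0/\sigma)$. Apply Theorem 5.1 to it, average over $h$, and use Markov's inequality at level $\delta/2$. This gives both operation counts.

It remains to check that the algorithms can be run. In case (i) the vector $\gamma$ is known. We draw $(d,c)$ from its Gaussian conditional law given $\gamma$, and this determines $h$ and the densities. In case (ii) no draw is needed. By (16), the plain algorithm, written in the variable $s=z-\kappa$, depends on $q$ and $c$ only through $q+Hc=q^0$. □

## 6. Conclusions

We have shown that, under Assumption 1 and with known densities, a convex bound constrained quadratic program can be solved exactly with an expected number of linear systems that is polynomial in $\Lambda$ and $\log n$, up to a logarithmic factor in the size of the data. The conditioning of the Hessian plays no role. Without the densities, our bound has the additional factor $n^{1/4}$, and (10) shows that this loss comes from the bias of the plain smoothing.

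We do not know whether a polylogarithmic bound is possible without the densities, or for Gaussian noise. Equality constraints and nonconvex objectives, both allowed in [4], are not covered. The exponent $C$ has not been optimized, and we make no claim about the practical efficiency of Algorithm EPC.

## Appendix

## A. Proof of Proposition 2.2

All absolute constants below are independent of $C_0$. By choosing $C_0$ last, we can ensure any finite number of inequalities of the form $\Lambda^C\tau\le\nu^{-1/8}$ for all $\tau\ge T_0$.

**Estimates for $M$.** Put $Z=t^2+4\nu$. Direct differentiation gives

$$
\phi'(t)+\phi'(-t)=1,\qquad\phi'(t)\phi'(-t)=\frac\nu Z,\qquad\phi''=\frac{2\nu}{Z^{3/2}},\qquad\phi_\tau=-\frac{\nu}{\sqrt Z}.
$$

It follows that $\phi'\ge\nu/Z$, $\ \phi'(-|t|)\le2\nu/Z$, $\ |\phi'_\tau|\le\nu/Z$ and $|\phi_{\tau\tau}|\le\nu/\sqrt Z$. Also $0\le\phi(t)-\max\{t,0\}\le2\nu/\sqrt Z$. Hence

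$$
\tfrac12\nu\le M_s\le1,\qquad M_s\ge\tfrac12\ \text{ for }|s|\ge1,\qquad|M_{ss}|\le2M_s^{3/2}\nu^{-1/2},\qquad|M_{s\tau}|\le M_s,\tag{17}
$$

$$
|M_s-N'|\le4\nu/\varepsilon^2\qquad\text{if }\big||s|-1\big|\ge\varepsilon.\tag{18}
$$

Each of $|M-N|$, $|M_\tau|$ and $|M_{\tau\tau}|$ is bounded by the function

$$
\Delta(s)=2\nu\sum_\pm\big((s\pm1)^2+4\nu\big)^{-1/2},
$$

which satisfies

$$
\Delta\le2\sqrt\nu,\qquad\int_{-2}^2\Delta\,ds\le C\tau\nu.\tag{19}
$$

For $|s|\ge3/2$, the function $M-N$ and its derivatives of order at most two are $O(\nu)$.

**Estimates for $\theta$.** For $|s|,|\eta|\le2$, the arguments of $w$ in $W(s,\eta)$ lie within distance $8$ of each other in the maximum norm. By Assumption 1, $W$ and its derivatives of order at most three are bounded there by $C\Lambda\min_{[-2,2]}W_0$. Thus $\theta$ and its derivatives of order at most two are bounded by $\Lambda^C$.

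Put $x=z-y$. The quantity $\bar c=x-\bar s$ is the mean of the density proportional to $w(y,\cdot)$ on $[x-1,x+1]$. Differentiating it at fixed $y$ gives

$$
1-\bar s_z=\frac{(x+1-\bar c)\,w(y,x+1)+(\bar c-x+1)\,w(y,x-1)}{\int_{x-1}^{x+1}w(y,t)\,dt}\ge\frac1\Lambda .
$$

Therefore

$$
\theta_s+\theta_z\ge1/\Lambda\qquad\text{for }|s|\le1.\tag{20}
$$

**Construction of $v$.** Regard $v$ as a variable in $[-\sqrt\nu,\sqrt\nu]$, and put $E=e+B\tau\nu\theta+\chi v$. By Taylor's formula, the inner integral in (3) equals $EW_0+E^2\tilde W$, where

$$
\tilde W=\int_0^1(1-t)\,\partial_\eta W\big(s,N(s)+tE\big)\,dt .
$$

Since $\int\theta W_0\,ds=0$, equation (3) is equivalent to

$$
v=\Psi(v,z,y,\tau):=-\frac{\int_{-2}^2\big(eW_0+E^2\tilde W\big)\,ds}{\int\chi W_0\,ds}.
$$

Suppose that $B\tau\nu\theta$ and its derivatives of order at most two are bounded by $\sqrt\nu$. This will follow from the choice of $C_0$, once $B$ is fixed. Then $|E|\le4\sqrt\nu$, and the derivatives of $E$ of order at most two in $(z,y,\tau)$ are $O(\sqrt\nu)$. By (19), there is an absolute constant $C_2$, independent of $B$, such that:

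- $\Psi$ and its derivatives of order at most two in $(z,y,\tau)$ are bounded by $\Lambda^{C_2}\tau\nu$;
- $|\Psi_v|\le\Lambda^{C_2}\sqrt\nu$;
- the second derivatives of $\Psi$ that involve $v$ are bounded by $\Lambda^{C_2}$.

Set $B=2\Lambda^{C_2+1}$. For $C_0$ large, $\Psi$ maps $[-\sqrt\nu,\sqrt\nu]$ into its interior and $|\Psi_v|\le1/2$. It has a unique fixed point $v(z,y,\tau)$, which is $C^2$ by the implicit function theorem.

Differentiating $v=\Psi$ once bounds the first derivatives of $v$ by $2\Lambda^{C_2}\tau\nu$. Differentiating twice bounds its second derivatives by $\Lambda^C\tau\nu$. In particular, (20) gives

$$
B\tau\nu\,(\theta_s+\theta_z)+v_z\ge0\qquad\text{for }|s|\le1.\tag{21}
$$

**Conclusion.** For either smoothing write $r=M+\varrho$. Let $K'$ denote quantities of the form $\Lambda^CT$. We have shown that $\varrho$ is $C^2$, and that its derivatives of order at most two are bounded by $K'\nu\le1/100$. Moreover $\varrho_s+\varrho_z\ge0$ for $|s|\le1$. This is (21) for the unbiased smoothing, while $\varrho=0$ there for the plain one.

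Point (i) now follows from the construction. It implies that (4) has a unique solution, of class $C^2$. Since

$$
D=\frac{M_s+\varrho_s+\varrho_z}{1-\varrho_y},
$$

the bounds (17) give $M_s/2\le D\le1.1$ and $|D-M_s|\le K'\nu$. Together with (18), this proves (ii) and (iii).

Differentiating the formulas for $D$ and $b$, we find

$$
|D_s|\le2|M_{ss}|+K'\nu,\qquad|D_z|,|D_y|\le K'\nu,\qquad|D_\tau|,|b_s|\le2M_s+K'\nu .
$$

Also $|b|\le2\Delta+K'\nu$, and $b=0$ for $|s|\ge2$. Since $M_s\le2D$ and $\nu\le4D$, point (iv) follows from (17) and (19).

Finally,

$$
R_{zz}=D_s+D_z+DD_y,\qquad R_{z\tau}=D_\tau+bD_y,
$$

so the same estimates give (v). We choose $C_1$ large enough for all these bounds, and then $C_0$ as described at the beginning. □
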